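# Hyperbolic Convexity and Global Complexity under the Augmented Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a weakly convex function over a convex body under a weakly convex constraint. The augmented Slater condition of Yang, Pang, Ma and Shen was introduced to obtain convergence to KKT points, and we ask what it implies globally. We show that it makes the feasible set convex in a hyperbolic metric centered at the Slater point. We then study first-order methods that know the Slater point and the weak convexity moduli and must return an exactly feasible point with a given relative error. Up to polynomial factors and a small dilation of the domain, their oracle complexity is a covering number in this geometry. For a ball around the Slater point, we find the exact base of its exponential growth in the dimension. For convex objectives, the condition allows the fraction $2-\sqrt2$ of the optimal decrease to be reached with nearly linearly many oracle calls. Any larger fraction needs exponentially many calls on some domains, and KKT points guarantee no fixed positive fraction.

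**Keywords** Nonconvex optimization · Lower-$C^2$ · Constraint qualification · Hyperbolic convexity · Global optimization · Oracle complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 52A55

## 1 Introduction

Local convexification is a standard way to handle nonconvex nonsmooth functions. A quadratic term centered at the current point is added, and convex techniques are applied to the sum. Hare and Sagastizábal [1] built the redistributed proximal bundle method on this idea. Yang, Pang, Ma and Shen [2] extended it to a constraint $F(x)\le0$ by means of the penalty approach of Kiwiel [3]. To keep the penalty parameter bounded, they assumed that some point $\tilde x$ satisfies
$$F(\tilde x)<-\frac{\eta_F}{2}D^2, \tag{1}$$
where $\eta_F$ is the convexification threshold of $F$ and $D$ is the diameter of the working set. We call (1) the *augmented Slater condition*. They remarked that it seems strong.

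A condition of the same kind, called strong feasibility, is used by Boob, Deng and Lan [4]. Weaker qualifications appear in [5,6]. These papers all aim at stationary points, as do the recent optimal complexity bounds for weakly convex minimization [7].

Global solutions have been studied under other hypotheses. The cutting spheres method [8] converges to a global minimizer under weakly convex constraints, by solving nonconvex subproblems. Fatkhullin, He, Lan and Wolf [9] obtain global rates when one change of variables is assumed to convexify both the objective and the constraint. The classical bounds for global minimization [10,11] give the order in the accuracy for fixed dimension.

In this paper, we ask *which feasible sets satisfy (1), and how much global optimality (1) provides*. To our knowledge, neither question has been considered. Define $r$ by $F(\tilde x)=-\eta_Fr^2/2$, so that (1) reads $D<r$. Our answers are the following.

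First, regard the ball of radius $r$ around $\tilde x$ as the Poincaré model of hyperbolic space. If this ball contains the domain, then the feasible set is hyperbolically convex, and an explicit map turns the constraint into a convex one. If $\tilde x$ is interior to the domain, then every compact hyperbolically convex subset with $\tilde x$ in its interior occurs (Theorem 3.1).

Second, the same geometry determines the cost of global minimization. We count first-order oracle calls, assume that $\tilde x$, $r$ and the thresholds are known, and require exact feasibility. The relative error $\varepsilon$ and a mild bound on the function values are specified in Sect. 2. On every convex body in the above ball, the complexity is a covering number, up to polynomial factors and a small dilation (Theorems 5.1 and 5.2). If the domain is a ball of any radius $\rho r$ around $\tilde x$, in dimension $n\ge3$, there are three regimes (Theorem 5.3):

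- for $\varepsilon>\rho^2/(1+\rho^2)$, nearly linearly many calls suffice;
- for $1-\rho^{-2}<\varepsilon\le\rho^2/(1+\rho^2)$, the number of calls is, up to polynomial factors in $n$,
$$\left(\frac{(1-\varepsilon)^2\rho^2}{\varepsilon\,(1-(1-\varepsilon)\rho^2)}\right)^{n/2};$$
- for $\varepsilon\le1-\rho^{-2}$, no finite number of calls suffices.

Third, under (1) a KKT point has relative error at most $D^2/r^2$, and this bound is attained (Theorem 4.1). One convex subproblem with a suitable center more than halves this bound. We find the exact error below which exponentially many calls can be necessary (Theorem 5.4). It tends to $\sqrt2-1$ as $D\to r$.

Several ingredients are known. Our convex subproblems are those of [4,5], and we solve them by the center-of-gravity method (see [10]). Hiding a point of a sphere from an oracle is a standard device in computational convexity [12]. The passage between the Poincaré and Klein models is classical [13]; see [14] for hyperbolic convexity in optimization. What is new is the link between these models and (1), and a family of hard problems that matches the convex subproblems exactly.

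The rest of the paper is organized as follows. Section 2 gives definitions and assumptions. The feasible set is described in Sect. 3. The method is presented in Sect. 4 and its complexity is analyzed in Sect. 5. Section 6 contains examples, and Sect. 7 concludes.

## 2 Definitions and Assumptions

We consider the problem
$$\min\ f(x)\quad\text{s.t. } F(x)\le0,\ \ x\in X, \tag{2}$$
where $X\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. Several constraints are included by taking their maximum. The Euclidean norm is $|\cdot|$, the open unit ball is $\mathbb B$, and $B_\rho:=\{x\mid |x|\le\rho\}$. The letter $C$ denotes absolute constants.

### 2.1 Assumptions

**Assumption 2.1** For some $\eta_f\ge0$ and $\eta_F>0$, the functions $f+\frac{\eta_f}{2}|\cdot|^2$ and $F+\frac{\eta_F}{2}|\cdot|^2$ are finite and convex on an open convex set containing $X$.

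Functions that are lower-$C^2$ near $X$ have this property. Their subgradients are those of the convex sum minus the gradient of the quadratic term.

**Assumption 2.2** There are $\tilde x\in X$ and $r>0$ with $F(\tilde x)\le-\frac{\eta_F}{2}r^2$.

We replace $x$ by $(x-\tilde x)/r$, $F$ by $2F/(\eta_Fr^2)$, and $f$ by $f-f(\tilde x)$. With $\gamma:=\eta_fr^2/2$, this gives the *normalized* form
$$0\in X,\qquad F+|\cdot|^2\ \text{ and }\ f+\gamma|\cdot|^2\ \text{ convex},\qquad F(0)\le-1,\qquad f(0)=0, \tag{3}$$
which we use from now on. Condition (1) becomes $\operatorname{diam}X<1$, and it implies $X\subset\mathbb B$. We impose these restrictions only where they are stated.

Let $x^*$ be a global solution of (2), and put
$$f^*:=f(x^*),\qquad \Delta:=-f^*,\qquad \Gamma:=\Delta+\gamma .$$
Throughout, $\varepsilon\in(0,1)$ and $s:=1-\varepsilon$.

**Definition 2.1** A point $x\in X$ is an *$\varepsilon$-solution* if $F(x)\le0$ and $f(x)-f^*<\varepsilon\Gamma$.

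For a convex objective we take $\gamma=0$. An $\varepsilon$-solution then achieves more than the fraction $1-\varepsilon$ of the largest possible decrease from the Slater point. If $\varepsilon\Gamma>\Delta$, then the origin is already an $\varepsilon$-solution. In all statements on complexity we therefore assume
$$0<\varepsilon\Gamma\le\Delta,\quad\text{that is,}\quad \Gamma>0\ \text{ and }\ \gamma\le s\Gamma. \tag{4}$$

**Definition 2.2** Fix $X,\gamma,\Delta$ and $\Lambda\ge1$. The class $\mathcal P$ consists of the problems (2)–(3) with optimal value $-\Delta$ that satisfy
$$F\le\Lambda\quad\text{and}\quad f-f^*\le\Lambda\Gamma\qquad\text{on }X.$$
An oracle call at a point of $X$ returns the values of $f$ and $F$ and one subgradient of each. We denote by $Q_\varepsilon(X)$ the least $q$ for which some method, possibly randomized, makes at most $q$ calls and returns an $\varepsilon$-solution with probability at least $1/2$. This must hold for every problem in $\mathcal P$ and every choice of subgradients. The method may know $X,\gamma,\Delta,\Lambda$ and $\varepsilon$.

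Our upper bounds are deterministic and depend only logarithmically on $\Lambda$. Our lower bounds need $\Lambda$ to exceed an explicit quantity that is polynomial in the parameters.

### 2.2 Geometric Tools

The Poincaré distance $d_H$ on $\mathbb B$ is given by
$$\sinh^2\frac{d_H(p,z)}{2}=\frac{|p-z|^2}{(1-|p|^2)(1-|z|^2)}. \tag{5}$$
A subset of $\mathbb B$ is *hyperbolically convex* if it contains the geodesic between any two of its points. The map
$$K(x):=\frac{2x}{1+|x|^2}$$
is a homeomorphism of $\mathbb B$ that sends geodesics onto straight segments [13]. Hence $S$ is hyperbolically convex if and only if $K(S)$ is convex.

We also use two classical theorems.

- (Grünbaum [15]) A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
- (Rogers [16]) For $t\ge1$, a ball of radius $t$ in $\mathbb R^n$ can be covered by $Cn^{5/2}t^n$ unit balls. Rogers treats $n\ge9$, and the volume bound $(3t)^n$ gives the remaining cases.

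## 3 The Feasible Set

**Theorem 3.1** *Suppose that $X\subset\mathbb B$, as is the case under (1).*

(1) *If $F$ satisfies (3), then $K(X)$ is convex, and the function $G$ defined by*
$$G(K(x)):=\frac{F(x)}{1+|x|^2}$$
*is convex on $K(X)$. In particular, the feasible set of (2) is hyperbolically convex.*

(2) *If $0\in\operatorname{int}X$, then the feasible sets of constraints satisfying (3) are exactly the compact, hyperbolically convex subsets of $X$ with $0$ in their interior.*

*Proof* Put $\sigma(x):=1+|x|^2$. For $x\in\mathbb B$ and $u=K(x)$, a direct computation gives
$$\frac1{\sigma(x)}=\frac{1+\sqrt{1-|u|^2}}{2},$$
which is a concave function of $u$.

Take $x_0,x_1\in X$ and $\lambda\in[0,1]$. Define $x\in\mathbb B$ by $K(x)=(1-\lambda)K(x_0)+\lambda K(x_1)$, and set
$$a_0:=(1-\lambda)\frac{\sigma(x)}{\sigma(x_0)},\qquad a_1:=\lambda\frac{\sigma(x)}{\sigma(x_1)}.$$
Then $x=a_0x_0+a_1x_1$, and the concavity just noted gives $a_0+a_1\le1$. So $x$ is a convex combination of $x_0$, $x_1$ and $0$. In particular $x\in X$, and $K(X)$ is convex.

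By (3), the function $g:=F+\sigma$ is convex and $g(0)\le0$. Hence $g(x)\le a_0g(x_0)+a_1g(x_1)$. Dividing by $\sigma(x)$, we obtain
$$\frac{g(x)}{\sigma(x)}\le(1-\lambda)\frac{g(x_0)}{\sigma(x_0)}+\lambda\frac{g(x_1)}{\sigma(x_1)}.$$
Since $g/\sigma=G\circ K+1$, the function $G$ is convex. The image of the feasible set is the convex set $\{G\le0\}$, which proves (1).

For (2), a feasible set is compact and contains a neighborhood of $0$, because $F$ is continuous and $F(0)<0$. Conversely, let $S$ have the stated properties. Then $V:=K(S)$ is a convex body with $0$ in its interior, so its polar $V^\circ$ is compact. The function
$$F(x):=\max_{b\in V^\circ}2\langle b,x\rangle-1-|x|^2$$
satisfies (3). For $x\in X$, we have $F(x)\le0$ if and only if $K(x)\in V^{\circ\circ}=V$, that is, $x\in S$. □

The map $K$ need not make the objective convex, even when $f$ is linear. So (2) is not a hidden convex problem in the sense of [9], and its global complexity remains to be found.

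## 4 The Method

### 4.1 Convexification at a Center

For a center $z\in\mathbb R^n$, define the convex functions
$$f_z(x):=f(x)+\gamma|x-z|^2,\qquad F_z(x):=F(x)+|x-z|^2,$$
and consider the convex program
$$\min\ f_z(x)\quad\text{s.t. }F_z(x)\le0,\ \ x\in X. \tag{6}$$
Every feasible point of (6) is feasible for (2), and $f\le f_z$. The next lemma compares (6) with the global problem.

**Lemma 4.1** *Let $t\in[0,1]$ and $N:=(1-t)|x^*-z|^2+t|z|^2$. Then $x':=(1-t)x^*$ belongs to $X$, and*
$$F_z(x')\le N-t,\qquad f_z(x')-f^*\le t\Delta+\gamma N.$$

*Proof* We have $F_z(x^*)\le|x^*-z|^2$ and $F_z(0)\le|z|^2-1$. Also $f_z(x^*)-f^*=\gamma|x^*-z|^2$ and $f_z(0)-f^*=\Delta+\gamma|z|^2$. The result follows by convexity along the segment $[x^*,0]$. □

We first apply this to a KKT point. By this we mean a feasible $z$ for which some $\lambda\ge0$ satisfies $\lambda F(z)=0$ and $0\in\partial f(z)+\lambda\partial F(z)+N_X(z)$, where $N_X$ is the normal cone.

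**Theorem 4.1** *If $\operatorname{diam}X\le D<1$, then every KKT point $z$ of (2) satisfies $f(z)-f^*\le D^2\Gamma$. For each $D\in(0,1)$, equality holds for some problem in $\mathbb R^2$ with a linear objective.*

*Proof* At $z$, the functions $f_z$ and $F_z$ have the same values and subgradients as $f$ and $F$. So $z$ is a KKT point of the convex program (6), and hence solves it. In Lemma 4.1, take $t=D^2$. Both $|x^*-z|$ and $|z|$ are at most $D$, so $N\le t$. Thus $x'$ is feasible for (6), and $f(z)\le f_z(x')\le f^*+D^2\Gamma$.

For equality, let $X$ be an equilateral triangle with side $D$ and vertices $0,z,p$. Let $\xi$ be the linear function with $\xi(p)=1$ and $\xi(z)=1-D^2$, and put
$$f:=-\xi,\qquad F(x):=\xi(x)-\xi(z)-|x-z|^2 .$$
Then (3) holds with $\gamma=0$, and $F(p)=F(z)=0$. Therefore $f^*=-1$ and $\Gamma=1$. The point $z$ is a KKT point with $\lambda=1$, and $f(z)-f^*=D^2$. □

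Lemma 4.1 also tells us how to choose better centers.

**Definition 4.1** A center $z$ *serves* a point $p$ if
$$s|p-z|^2+\varepsilon|z|^2\le\varepsilon, \tag{7}$$
or equivalently,
$$|z-sp|^2\le\varepsilon(1-s|p|^2). \tag{8}$$
The *covering number* $M_\varepsilon(X)$ is the least number of centers such that each point of $X$ is served by one of them.

If $z$ serves $x^*$, then Lemma 4.1 with $t=\varepsilon$ shows that the optimal value of (6) is at most $f^*+\varepsilon\Gamma$. For $p\in\mathbb B$, formula (5) shows that the centers serving $p$ form the hyperbolic ball around $p$ given by
$$\sinh^2\frac{d_H(p,z)}{2}\le\frac{\varepsilon}{s(1-|p|^2)}. \tag{9}$$

### 4.2 Algorithm

Let $X\subset B_\rho$ and $\Lambda':=\Lambda+(1+\rho)^2$.

**Step 0 (Initialization)** Choose $\delta\in(0,1/2]$ and a finite set $Z'$ of centers serving all points of $(1-\delta)^{-1}X$. Set $Z:=(1-\delta)Z'$, $\hat x:=0$ and
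$$T:=\Big\lceil 3n\ln\frac{4\Lambda'}{\delta\varepsilon s}\Big\rceil. \tag{10}$$

**Step 1 (Choice of the center)** If all centers in $Z$ have been used, return $\hat x$. Otherwise, take a new $z\in Z$ and set $E:=X$.

**Step 2 (Oracle call)** Call the oracle at the centroid $x$ of $E$. If $F(x)\le0$ and $f(x)<f(\hat x)$, set $\hat x:=x$.

**Step 3 (Cut)** If $F_z(x)>0$, take $v\in\partial F_z(x)$ (constraint cut). Otherwise, take $v\in\partial f_z(x)$ (objective cut). Replace $E$ by $\{y\in E\mid\langle v,y-x\rangle\le0\}$.

**Step 4 (Loop)** If $v=0$, or if $T$ calls have been made for this center, go to Step 1. Otherwise, go to Step 2.

The centers depend only on $X$, $\varepsilon$ and $\delta$. We count oracle calls, and not the work needed to find centers or centroids.

## 5 Complexity Analysis

### 5.1 The Upper Bound

**Theorem 5.1** *For every problem in $\mathcal P$, the algorithm returns an $\varepsilon$-solution. Consequently,*
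$$Q_\varepsilon(X)\le T\,M_\varepsilon\big((1-\delta)^{-1}X\big).$$

*Proof* Inequality (7) has a homogeneous left-hand side, so some $z\in Z$ satisfies
$$s|x^*-z|^2+\varepsilon|z|^2\le(1-\delta)^2\varepsilon\le(1-\delta)\varepsilon .$$
In particular, $|z|\le1$ and $|x^*-z|^2\le\varepsilon/s$. Put $\beta:=\delta\varepsilon s/2$ and apply Lemma 4.1 with $t:=\varepsilon-\beta$. Then
$$N-t\le(1-\delta)\varepsilon+\frac{\beta\varepsilon}{s}-\varepsilon+\beta=-\frac{\delta\varepsilon}{2}\le-\beta .$$
Hence $F_z(x')\le-\beta$ and $f_z(x')-f^*\le(\varepsilon-\beta)\Gamma$.

On $X$ we have $F_z\le\Lambda'$ and $f_z-f^*\le\Lambda'\Gamma$. Let $\alpha:=\beta/(2\Lambda')$ and $W:=(1-\alpha)x'+\alpha X\subset X$. By convexity,
$$F_z(w)\le0\quad\text{and}\quad f_z(w)-f^*<\varepsilon\Gamma\qquad\text{for all }w\in W. \tag{11}$$

Consider the calls made for this center. Suppose first that $v=0$ occurs at some $x$. By (11), this cannot happen in a constraint cut. So $x$ is feasible for (6) and minimizes $f_z$, and it is an $\varepsilon$-solution.

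Otherwise, by Grünbaum's theorem, the final set $E$ has volume at most
$$(1-1/e)^T\operatorname{vol}X<\alpha^n\operatorname{vol}X=\operatorname{vol}W .$$
So some cut, made at a point $x$, removes a point $w\in W$. For a constraint cut, this would give $F_z(w)>F_z(x)>0$, contrary to (11). It is therefore an objective cut, so $F(x)\le0$ and $f(x)\le f_z(x)<f_z(w)<f^*+\varepsilon\Gamma$.

In both cases, Step 2 ensures that $\hat x$ is an $\varepsilon$-solution. □

### 5.2 The Lower Bound

The next lemma is the main step. It shows that every successful method, whatever its form, implicitly produces centers that serve the possible solutions.

**Lemma 5.1** *Let $X\subset B_\rho$, and let $\xi$ be a linear function with $|\xi|\le A$ on $X$. Let $Y\subset X$ be a nonempty compact set on which $\xi(p)=1$ and $s|p|^2<1$. Suppose that $\Lambda\ge1+2\rho+2A/s$ and $Q_\varepsilon(X)\le q<\infty$. Then there is a random set of at most $q+1$ centers such that each fixed $p\in Y$ is served by one of them with probability at least $1/2$.*

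*Proof* We divide the proof into three parts.

*(a) The problems.* Choose $R\in[1,s^{-1/2})$ with $Y\subset B_R$. For $z\in B_1$, define
$$\varphi_z(x):=(1-|z|^2)\Big(\frac{\xi(x)}{s}-1\Big)-|x-z|^2,$$
and let
$$\ell(x):=\max\{\xi(x)-1,\ \ 2|x|-(2R-1)\xi(x)-1\}.$$
For a nonempty compact set $Z\subset B_1$, put
$$\Phi_Z:=\max_{z\in Z}\varphi_z,\qquad H_Z:=\max\{\Phi_Z,\ell\},\qquad h_Z:=\max\{-\Delta,\ \gamma(\Phi_Z+1)-\Gamma\xi\}.$$
Each $\varphi_z+|\cdot|^2$ is affine, $\ell$ is convex, and $\varphi_z(0)=\ell(0)=-1$. So the objective $h_Z$ and the constraint $H_Z$ satisfy (3).

Since $A\ge1$, on $X$ we have $\Phi_Z\le A/s-1$ and $\ell\le2\rho+2A/s$. Thus $H_Z\le\Lambda$. By (4), also $h_Z+\Delta\le(1+2A)\Gamma\le\Lambda\Gamma$.

For $p\in Y$, let
$$Z_p:=\{z\in B_1\mid s|p-z|^2+\varepsilon|z|^2\ge\varepsilon\}.$$
This compact set contains the unit sphere, and it contains every $z\in B_1$ that does not serve $p$. For $z\in Z_p$,
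$$\varphi_z(p)=(1-|z|^2)\frac{\varepsilon}{s}-|p-z|^2\le0 .$$
Also $\ell(p)\le0$. Hence $H_{Z_p}(p)\le0$ and $h_{Z_p}(p)=-\Delta$. The pair $(h_{Z_p},H_{Z_p})$, which we call *problem $p$*, therefore belongs to $\mathcal P$.

*(b) The reference problem.* We claim that, for $Z=B_1$,
$$H_{B_1}(x)\le0\quad\Longrightarrow\quad h_{B_1}(x)\ge-\Delta+\varepsilon\Gamma. \tag{12}$$
Let $H_{B_1}(x)\le0$ and $t:=\xi(x)$. From $\ell(x)\le0$, we get
$$t\le1,\qquad |x|\le Rt+\frac{1-t}{2}. \tag{13}$$

Suppose that $t>s$. Then $\sqrt{t/s}\,(1-\sqrt t)\ge1-\sqrt t\ge(1-t)/2$, so (13) gives
$$|x|<\frac{t}{\sqrt s}+\frac{1-t}{2}\le\sqrt{\frac ts}.$$
The center $z:=sx/t$ then satisfies $|z|^2<s/t<1$, and
$$\varphi_z(x)=(t-s)\Big(\frac1s-\frac{|x|^2}{t}\Big)>0 .$$
This contradicts $H_{B_1}(x)\le0$. So $t\le s$.

The bound on $|x|$ in (13) increases with $t$, so $|x|\le\sqrt s+(1-s)/2\le1$. Taking $z=x$, we find
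$$\Phi_{B_1}(x)\ge(1-|x|^2)(t/s-1)\ge t/s-1 .$$
By (4), $\gamma/s-\Gamma\le0$. Hence
$$h_{B_1}(x)\ge\Big(\frac\gamma s-\Gamma\Big)t\ge\gamma-s\Gamma=-\Delta+\varepsilon\Gamma,$$
which proves (12).

*(c) The oracle.* For each $x$, choose measurably a maximizer $\zeta(x)$ of $\varphi_z(x)$ over $z\in B_1$. The *reference oracle* returns the values $h_{B_1}(x)$ and $H_{B_1}(x)$, together with a subgradient of an active piece of each maximum. It uses $\nabla\varphi_{\zeta(x)}(x)$ for $\Phi_{B_1}$, and it breaks all other ties by a fixed rule.

Suppose that $\zeta(x)$ does not serve $p$. Then $\zeta(x)\in Z_p$, and so $\Phi_{Z_p}(x)=\varphi_{\zeta(x)}(x)=\Phi_{B_1}(x)$. This has two consequences. The reference answer at $x$ is a valid answer for problem $p$, and we let the oracle of problem $p$ give it. Moreover, by (12), $x$ is not an $\varepsilon$-solution of problem $p$.

Now take a method as in Definition 2.2 and run it against the reference oracle, stopping it if it asks for more than $q$ calls. Apply $\zeta$ to its query points and to its output. This gives a random set of at most $q+1$ centers, whose distribution does not depend on $p$. If none of them serves $p$, then the run on problem $p$ with the same random choices is identical, and it fails. That event has probability at most $1/2$. □

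We can now reverse Theorem 5.1 on a general domain.

**Theorem 5.2** *Let $X\subset B_\rho$ with $s\rho^2<1$, which holds for $\rho=1$ under (1). Let $\delta\in(0,1/2]$ and $\theta:=2+4\rho/(\delta\sqrt\varepsilon)$. If $\Lambda\ge2\sqrt n\,\theta/s$, then*
$$Q_\varepsilon(X)+1\ \ge\ \frac{M_\varepsilon\big((1-\delta)X\big)}{3n^{5/2}\,\theta\log_2\theta}.$$

*Proof* We may assume that $q:=Q_\varepsilon(X)$ is finite. Put $\omega:=\delta\sqrt\varepsilon$ and $\tau:=\omega/(2\sqrt n)$. Consider the nonempty slices $X\cap\{x_i=j\tau\}$, where $1\le i\le n$ and $j$ is a nonzero integer. There are at most $2n\rho/\tau\le n^{3/2}\theta$ of them.

Lemma 5.1 applies to each slice, with $\xi(x)=x_i/(j\tau)$ and $A=\rho/\tau\le\sqrt n\,\theta/2$. By the volume bound, each slice has an $(\omega/2)$-net with fewer than $\theta^n$ points. Take $\lceil n\log_2\theta\rceil$ independent copies of the random set of the lemma. A given net point remains unserved with probability at most $\theta^{-n}$, so some outcome serves the whole net.

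We collect these centers over all slices and add the center $0$. This gives at most $3n^{5/2}\theta\log_2\theta\,(q+1)$ centers, which serve all net points and the origin.

Every $x\in X$ is within distance $\omega$ of one of these served points. Indeed, let $x_i$ be a coordinate of largest absolute value. If $|x_i|<\tau$, then $|x|<\omega/2$. Otherwise, move $x$ toward $0$ until $x_i$ is a multiple of $\tau$. This reaches a slice after a distance of at most $\tau|x|/|x_i|\le\omega/2$.

Finally, $\|(p,z)\|:=(s|p-z|^2+\varepsilon|z|^2)^{1/2}$ is a norm on pairs. If $z$ serves $p$ and $|x-p|\le\omega$, then $\|(x,z)\|\le(1+\delta)\sqrt\varepsilon$. Hence $(1-\delta)z$ serves $(1-\delta)x$, and the result follows. □

### 5.3 Sharp Thresholds

For balls, the estimates can be made explicit. When $s\rho^2<1$, define
$$\kappa(\rho):=\frac{s^2\rho^2}{\varepsilon(1-s\rho^2)}=\frac{s^2}{\varepsilon(\rho^{-2}-s)}.$$
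Note that $\kappa(\rho)\ge1$ if and only if $\varepsilon\le\rho^2/(1+\rho^2)$.

**Theorem 5.3** *Let $n\ge3$, $X=B_\rho$ and $\Lambda\ge4(1+\rho)\sqrt n/s$.*

(1) *If $\varepsilon>\rho^2/(1+\rho^2)$, then the single center $0$ suffices, and*
$$Q_\varepsilon(X)\le Cn\ln\frac{\Lambda}{\varepsilon-s\rho^2}.$$

(2) *If $1-\rho^{-2}<\varepsilon\le\rho^2/(1+\rho^2)$, then, with $\kappa=\kappa(\rho)$,*
$$\frac14\,\kappa^{(n-2)/2}-1\ \le\ Q_\varepsilon(X)\ \le\ Cn^{7/2}\kappa^{n/2}\ln\frac{\Lambda}{\varepsilon(1-s\rho^2)}.$$

(3) *If $\varepsilon\le1-\rho^{-2}$, then $Q_\varepsilon(X)=\infty$.*

*Proof* We begin with the upper bounds, and write $\rho':=\rho/(1-\delta)$.

In case (1), take $\delta:=(\varepsilon-s\rho^2)/(2\varepsilon)$. Then $s\rho'^2\le\varepsilon$, so $0$ serves all of $B_{\rho'}$. Theorem 5.1 and (10) give the bound.

In case (2), take $\delta:=(1-s\rho^2)/(4n)$. Then
$$\rho'^{-2}-s\ge(\rho^{-2}-s)\Big(1-\frac1{2n}\Big)>0,$$
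so $1\le\kappa(\rho')^{n/2}\le\sqrt2\,\kappa^{n/2}$. Cover $B_{s\rho'}$ by balls of radius $\sqrt{\varepsilon(1-s\rho'^2)}$. By (8), their centers serve all of $B_{\rho'}$. The ratio of the two radii is $\sqrt{\kappa(\rho')}$, so Rogers' theorem gives $M_\varepsilon(B_{\rho'})\le Cn^{5/2}\kappa^{n/2}$. We conclude by Theorem 5.1.

For the lower bounds, let $R=\rho$ in case (2), and let $1\le R<s^{-1/2}$ in case (3). In both cases $R\le\rho$. Put
$$Y:=\{p\mid |p|=R,\ p_1=R/\sqrt n\},\qquad \xi(x):=\sqrt n\,x_1/R .$$
Lemma 5.1 applies with $A=(1+\rho)\sqrt n$.

The set $Y$ is an $(n-2)$-dimensional sphere of radius $R\sqrt{1-1/n}$. By (8), the points of $Y$ served by one center lie in a ball of radius $R/\sqrt{\kappa(R)}$. Within the hyperplane of $Y$, they are therefore part of the boundary of a convex set contained in a ball of that radius. Surface area is monotone under inclusion of convex sets. So these points make up at most the fraction
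$$\big(\kappa(R)(1-1/n)\big)^{-(n-2)/2}\le2\,\kappa(R)^{-(n-2)/2}$$
of $Y$.

Suppose that $Q_\varepsilon(X)\le q<\infty$. Averaging the conclusion of Lemma 5.1 over $p\in Y$ gives
$$\tfrac12\le2(q+1)\,\kappa(R)^{-(n-2)/2}.$$
This proves (2). In case (3), let $R\uparrow s^{-1/2}$. Then $\kappa(R)\to\infty$, which is a contradiction. □

In particular, fix $\varepsilon$ and $\rho$ in case (2) with $\kappa>1$, and let $\Lambda$ grow polynomially with $n$. Then $Q_\varepsilon(B_\rho)^{1/n}\to\sqrt\kappa$. The limit is the same for convex and for weakly convex objectives.

For $\rho<1$, the limit has a geometric meaning. Let $a$ be the hyperbolic radius of $B_\rho$, and let $b$ be the radius of the ball (9) when $|p|=\rho$. Then (5) gives $\sqrt\kappa=\sinh a/\sinh b$.

We now return to condition (1) itself, which restricts only the diameter. For $0<D\le1$, let
$$\varepsilon_D:=\frac{\sqrt{1+D^4}-1}{D^2}$$
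be the positive root of $D^2(1-\varepsilon^2)=2\varepsilon$. It increases with $D$, it is less than $D^2/2$, and $\varepsilon_1=\sqrt2-1$.

**Theorem 5.4** *Let $0<D\le1$. There are positive constants $c_1,c_2,\Lambda_0$, depending only on $\varepsilon$ and $D$, for which the following hold.*

(1) *If $\varepsilon>\varepsilon_D$ and $\operatorname{diam}X\le D$, then a single center suffices, and $Q_\varepsilon(X)\le c_1n\ln(2\Lambda)$.*

(2) *If $\varepsilon<\varepsilon_D$, then for all large $n$ there is a convex body $X\ni0$ with $\operatorname{diam}X<D$ such that $Q_\varepsilon(X)\ge e^{c_2n}$ whenever $\Lambda\ge\Lambda_0$.*

*Proof* For a random point $p$, let $\operatorname{Var}p:=\mathbb E|p-\mathbb Ep|^2=\frac12\mathbb E|p-p'|^2$, where $p'$ is an independent copy. For every $z$,
$$\mathbb E\big[s|p-z|^2+\varepsilon|z|^2\big]=|z-s\,\mathbb Ep|^2+s^2\operatorname{Var}p+s\varepsilon\,\mathbb E|p|^2. \tag{14}$$

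For (1), we follow the usual proof of Jung's theorem. Choose $\delta\in(0,1/2]$ such that $D':=D/(1-\delta)$ satisfies $D'^2(1-\varepsilon^2)\le2\varepsilon$. Let $z$ minimize
$$\max\{s|p-z|^2+\varepsilon|z|^2\mid p\in(1-\delta)^{-1}X\},$$
and let $\mu$ be the minimal value. By the optimality condition, $z=s\,\mathbb Ep$ for some distribution supported on the maximizers. Since $0\in X$, we have $|p|\le D'$, and also $\operatorname{Var}p\le D'^2/2$. So (14) gives
$$\mu\le D'^2\Big(\frac{s^2}{2}+s\varepsilon\Big)=\frac{D'^2(1-\varepsilon^2)}{2}\le\varepsilon .$$
Thus $z$ serves all of $(1-\delta)^{-1}X$, and Theorem 5.1 applies with $\rho=1$.

For (2), we have $D^2(s^2/2+s\varepsilon)>\varepsilon$. So we can choose $d\in(0,D)$, $\beta\in(0,1)$ and an integer $k\ge2$ with
$$d^2(1+\beta)<D^2,\qquad d^2\Big[\frac{s^2}{2}\Big(1-\frac1k\Big)(1-\beta)+s\varepsilon\Big]>\varepsilon. \tag{15}$$
Let $J:=\lfloor e^{\beta^2(n-1)/4}\rfloor$. There are unit vectors $v_1,\dots,v_J$ orthogonal to $e_1$ with $|\langle v_i,v_j\rangle|\le\beta$ for $i\ne j$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-\beta^2(n-1)/2}$.

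Put $p_j:=d(e_1+v_j)/\sqrt2$. Then $|p_j|=d$, and
$$d^2(1-\beta)\le|p_i-p_j|^2\le d^2(1+\beta)\qquad(i\ne j).$$
Let $X$ be a closed neighborhood of $\operatorname{conv}\{0,p_1,\dots,p_J\}$ that is convex and has diameter less than $D$.

No center serves $k$ of the points $p_j$. Otherwise, (14) for the uniform distribution on these $k$ points would contradict (15).

Apply Lemma 5.1 with $Y=\{p_1,\dots,p_J\}$, $\xi(x)=\sqrt2\,x_1/d$, $\rho=1$, $A=\sqrt2/d$ and $\Lambda_0:=3+2A/s$. Summing its conclusion over $Y$ gives $J/2\le k(Q_\varepsilon(X)+1)$, which proves (2). □

**Corollary 5.1** *Let $f$ be convex, with $\gamma=0$, and let $\operatorname{diam}X\le D<1$. Then $O(n\ln(2\Lambda))$ oracle calls, with a constant depending only on $D$, give a feasible point that achieves more than the fraction $2-\sqrt2$ of the optimal decrease. For every larger fixed fraction, exponentially many calls are necessary on some domains satisfying (1), with $\Lambda$ independent of $n$.*

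*Proof* Apply Theorem 5.4(1) with $\varepsilon=\sqrt2-1>\varepsilon_D$. For $\varepsilon<\sqrt2-1$, apply Theorem 5.4(2) with $D=1$. □

## 6 Examples

### 6.1 A Domain Larger than the Unit Ball

The radius $1$ in Theorem 3.1 cannot be increased. Let $X=B_\rho$ with $\rho>1$, choose $a\in(1,\rho)$, and put
$$F(x):=(a+a^{-1})|x|-1-|x|^2 .$$
This function satisfies (3), and it is positive exactly when $a^{-1}<|x|<a$. So the feasible set is disconnected. By Theorem 5.3, $\rho=1$ is also the largest radius for which every relative accuracy can be guaranteed with finitely many calls.

### 6.2 Values of the Base

Table 1 lists $\sqrt\kappa$, the factor by which the complexity on $B_\rho$ grows with each added dimension. An entry $1$ means polynomial complexity.

**Table 1** The base of the complexity in Theorem 5.3

| | $\varepsilon=0.4$ | $\varepsilon=0.2$ | $\varepsilon=0.1$ | $\varepsilon=0.01$ |
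|---|---|---|---|---|
| $\rho=0.5$ | 1 | 1 | 1.62 | 5.71 |
| $\rho=0.8$ | 1 | 2.05 | 3.50 | 13.08 |
| $\rho=1$ | 1.5 | 4 | 9 | 99 |
| $\rho=1.1$ | 1.99 | 11 | $\infty$ | $\infty$ |

As $\varepsilon\to0$, the base has order $\varepsilon^{-1/2}$ for $\rho<1$, and it equals $(1-\varepsilon)/\varepsilon$ for $\rho=1$. These are the orders familiar from smooth and from Lipschitz global minimization, respectively [10,11].

## 7 Conclusions

The augmented Slater condition makes the feasible set hyperbolically convex, and the same geometry measures the global quality of a convexified subproblem. Solving such subproblems at centers fixed in advance is optimal among all first-order methods, up to polynomial factors and a small dilation of the domain. For convex objectives, the condition guarantees the fraction $2-\sqrt2$ of the optimal decrease at nearly linear cost. A KKT point guarantees only $1-D^2/r^2$, which can be arbitrarily small.

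These results concern oracle calls and exactly feasible outputs. Unlike the method of [2], our algorithm needs the Slater point and the convexification thresholds as input. We do not know whether the same bounds can be reached when these data must be estimated during the run.

## References

1. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**, 2442–2473 (2010)
2. Yang, Y., Pang, L., Ma, X., Shen, J.: Constrained nonconvex nonsmooth optimization via proximal bundle method. J. Optim. Theory Appl. **163**, 900–925 (2014)
3. Kiwiel, K.C.: Exact penalty functions in proximal bundle methods for constrained convex nondifferentiable minimization. Math. Program. **52**, 285–302 (1991)
4. Boob, D., Deng, Q., Lan, G.: Stochastic first-order methods for convex and nonconvex functional constrained optimization. Math. Program. **197**, 215–279 (2023)
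5. Ma, R., Lin, Q., Yang, T.: Proximally constrained methods for weakly convex optimization with weakly convex constraints. arXiv:1908.01871 (2019)
6. Jia, Z., Grimmer, B.: First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927 (2022)
7. Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (2026)
8. Bednarczuk, E., Bruccola, G., Pesquet, J.-C., Rutkowski, K.: Outer approximation scheme for weakly convex constrained optimization problems. arXiv:2409.14895 (2024)
9. Fatkhullin, I., He, N., Lan, G., Wolf, F.: Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626 (2025)
10. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
11. Vavasis, S.A.: Complexity issues in global optimization: a survey. In: Horst, R., Pardalos, P.M. (eds.) Handbook of Global Optimization, pp. 27–41. Kluwer, Dordrecht (1995)
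12. Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. Mathematika **48**, 63–105 (2001)
13. Ratcliffe, J.G.: Foundations of Hyperbolic Manifolds, 2nd edn. Springer, New York (2006)
14. Ferreira, O.P., Németh, S.Z., Zhu, J.: Convexity of sets and quadratic functions on the hyperbolic space. arXiv:2110.06514 (2021)
15. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)
16. Rogers, C.A.: Covering a sphere with spheres. Mathematika **10**, 157–164 (1963)
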